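# THE SEMISMOOTH JOSEPHY–NEWTON METHOD WITHOUT STRONG REGULARITY: AN EXACT CRITERION FOR ROBUST LOCAL CONVERGENCE AND AN APPLICATION TO SQP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Josephy–Newton method for a generalized equation with a semismooth base mapping is known to converge locally superlinearly when the relevant linearizations are strongly regular. We determine how far this assumption can be weakened. Consider all equations obtained from the given one by adding a $C^1$ term that vanishes at the solution together with its derivative. The method with localized steps converges for all of them, from all nearby points with small residual, if and only if the limiting linearizations at such points are semistable and hemistable. The rate is then superlinear. We also show that hemistability, which is the solvability requirement, follows from stability of the solution of the original equation when all matrices in the generalized Jacobian are semistable. For polyhedral variational inequalities a smaller, possibly nonconvex set of matrices suffices. For optimization problems with semismooth derivatives, we obtain local primal-dual and primal superlinear convergence of SQP under uniqueness of the multiplier and the second-order sufficient condition. At a local minimizer in at least two variables, these two conditions are also necessary for the one-step error estimate to survive all higher-order changes of the objective.

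**Key words:** generalized equation, generalized Jacobian, semismoothness, semistability, hemistability, Josephy–Newton method, SQP.

**AMS subject classifications.** 90C30, 90C33, 90C55, 65K15.

## 1 Introduction

This paper is about the generalized equation (GE)

$$\Phi(u)+N(u)\ni0, \tag{1.1}$$

with a semismooth base mapping $\Phi:\mathbb R^\nu\to\mathbb R^\nu$ and an arbitrary multifunction $N$. If $N=N_Q$ is the normal cone mapping of a closed convex set $Q$, then (1.1) is a variational inequality (VI). Our main application is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0, \tag{1.2}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ have semismooth first derivatives. Put $G=(h,g)$, $Y=\mathbb R^l\times\mathbb R^m_+$ and $L(x,y)=f(x)+\langle y,G(x)\rangle$. The Karush–Kuhn–Tucker (KKT) system of (1.2) is the GE (1.1) with

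$$u=(x,y),\qquad \Phi(u)=(\nabla_xL(x,y),-G(x)),\qquad N=N_{\mathbb R^n\times Y}. \tag{1.3}$$

Given $u^k$, the Josephy–Newton method [15] takes for $u^{k+1}$ a solution of

$$\Phi(u^k)+J_k(u-u^k)+N(u)\ni0,\qquad \|u-u^k\|\le\delta. \tag{1.4}$$

Here $\delta>0$ excludes remote solutions, and $J_k$ belongs to a prescribed subset $\Delta(u^k)$ of the generalized Jacobian $\partial\Phi(u^k)$. For (1.3), this is sequential quadratic programming (SQP).

Izmailov, Kurennoy and Solodov [14, Theorem 3.2] proved local superlinear convergence of (1.4) when all limiting linearizations at the solution are strongly regular in the sense of Robinson [20]. For SQP this gives the result of Han and Sun [12], which assumes linear independence of the active gradients (LICQ) and the strong second-order sufficient condition. As noted in [14, Remark 3.2], less is needed for smooth data. Bonnans [2] assumes only semistability and hemistability, and for SQP only a unique multiplier and the ordinary second-order sufficient condition. Facchinei and Pang [9, Sections 5.3 and 7.3] treat stable solutions of smooth VIs. Extensions of Bonnans's SQP theorem to other classes of constraints, with twice differentiable data, are given in [19, 21].

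Later work on nonsmooth base mappings relaxed strong regularity in two ways. Under metric regularity of the linearizations, *some* Newton sequence exists and converges superlinearly [1, 4]. These results allow nonisolated solutions, but for polyhedral VIs their hypothesis coincides with strong regularity [6]. Under strong metric subregularity (semistability) of all linearizations given by $\partial\Phi(\bar u)$, Cibulka, Dontchev and Kruger [5, Theorem 6.4] showed that every Newton sequence staying near the solution $\bar u$ converges superlinearly. They do not assert that such a sequence exists. In the frameworks of [13, 16], too, estimates of this type are accompanied by separate hypotheses ensuring solvability of the subproblems. For ordinary equations, necessary conditions for convergence of inexact Newton methods go back to Kummer [18]. The semismooth* method [10] linearizes $N$ as well and is a different iteration.

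We prove three results.

1. Theorem 3.1 characterizes local convergence of (1.4), from points with small residual, for the class of all base mappings that differ from $\Phi$ by a $C^1$ term with zero value and derivative at $\bar u$. The criterion is semistability and hemistability of a certain set of limiting matrices. Sufficiency follows Bonnans's argument. The new part is necessity: if the criterion fails, then for some equation in the class the exact method cycles or breaks down arbitrarily close to $\bar u$.

2. Theorem 2.1 derives solvability of the subproblems from stability of $\bar u$ in the original GE and semistability of suitable limits of generalized Jacobians. For polyhedral VIs with $\Delta=\partial\Phi$, the criterion at a stable solution thus reduces to semistability alone (Corollary 3.1). This is false for the $B$-differential.

3. Theorem 4.1 proves local convergence of semismooth SQP under uniqueness of the multiplier and the ordinary second-order sufficient condition, with a superlinear primal rate. Theorem 4.2 is a converse for the one-step estimate, at local minimizers with $n\ge2$ and under higher-order changes of the objective.

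Under these weaker assumptions the iterates need not be unique. Our convergence statements hold for every choice allowed by (1.4).

Section 2 develops the regularity notions, first for GEs and then for KKT systems. Sections 3 and 4 treat the Josephy–Newton method and SQP, respectively. Section 5 contains closing comments, and the Appendix proves two auxiliary lemmas.

We write $B(u,\rho)$ for a closed Euclidean ball, $\pi_D$ for the projection onto a closed convex set $D$, and $\operatorname{ri}D$ for its relative interior. The distance to the empty set is $+\infty$. The $B$-differential $\partial_B\Phi(u)$ consists of the limits of derivatives of $\Phi$ at points tending to $u$, and $\partial\Phi(u)=\operatorname{conv}\partial_B\Phi(u)$. For locally Lipschitz $\Phi$, the multifunction $\partial\Phi$ is locally bounded and upper semicontinuous, with nonempty compact convex values. We call $\Phi$ *semismooth* at $\bar u$ if it is Lipschitz near $\bar u$, directionally differentiable at $\bar u$, and

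$$\sup_{J\in\partial\Phi(u)}\|\Phi(u)-\Phi(\bar u)-J(u-\bar u)\|=o(\|u-\bar u\|).$$

It is *strongly semismooth* if the right-hand side can be replaced by $O(\|u-\bar u\|^2)$.

## 2 Semistability, hemistability and stability

Throughout, $\bar u$ solves (1.1) and $\Phi$ is semismooth at $\bar u$. Set

$$\Phi_J(u)=\Phi(\bar u)+J(u-\bar u),\qquad \sigma(u)=\|u-\bar u\|+\operatorname{dist}(0,\Phi(\bar u)+N(u)).$$

Thus $\sigma(u)$ is small exactly when $u$ is close to $\bar u$ and has a small residual in (1.1). The following notions are adapted from [2] and [9, Section 5.3].

**Definition 2.1** Let $F$ be continuous near $\bar u$, with $F(\bar u)=\Phi(\bar u)$. We call $F$ *semistable* if there are $\kappa,\rho>0$ such that

$$\|u-\bar u\|\le\kappa\operatorname{dist}(0,F(u)+N(u))\qquad\forall\,u\in B(\bar u,\rho). \tag{2.1}$$

We call $F$ *stable* if, in addition, for every small $\rho>0$ there is $\varepsilon>0$ such that $F(u)+\omega(u)+N(u)\ni0$ has a solution in $B(\bar u,\rho)$ for every continuous $\omega:\mathbb R^\nu\to B(0,\varepsilon)$.

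The solution $\bar u$ is *stable* if $\Phi$ is stable. A matrix $J$ is *semistable* or *stable* if $\Phi_J$ is. A matrix $J$ is *hemistable* if for every $\rho>0$ there is $\varepsilon>0$ such that

$$r+\Phi_M(u)+N(u)\ni0 \tag{2.2}$$

has a solution in $B(\bar u,\rho)$ whenever $\|r\|\le\varepsilon$ and $\|M-J\|\le\varepsilon$.

A stable matrix is hemistable: take $\omega(u)=r+(M-J)(\pi_{B(\bar u,\rho)}(u)-\bar u)$.

A matrix $J$ is *strongly regular* if $(\Phi_J+N)^{-1}$ has a single-valued Lipschitz localization $u_J$ around $(0,\bar u)$. Such a matrix is stable. Indeed, (2.1) follows from the Lipschitz property, and Brouwer's theorem applies to $u\mapsto u_J(-\omega(u))$.

If $N$ is maximal monotone, a semistable $F$ is stable whenever the mapping $u\mapsto u-(I+N)^{-1}(u-F(u))$ has nonzero local degree at $\bar u$. This is because adding $\omega$ to $F$ changes that mapping by at most $\|\omega(u)\|$.

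The first assertion below also appears in the proof of [5, Theorem 3.1].

**Proposition 2.1** *Let $\Gamma$ be a compact set of semistable matrices. There are $\kappa,\rho,\varepsilon>0$ such that (2.1) holds for $F=\Phi_M$ whenever $\operatorname{dist}(M,\Gamma)\le\varepsilon$.*

*If the matrices in $\Gamma$ are also hemistable, then $\varepsilon$ can be chosen so that (2.2) has a solution in $B(\bar u,\rho)$ for all such $M$ and all $\|r\|\le\varepsilon$.*

**Proof.** If $\Phi_J$ satisfies (2.1) with constants $\kappa_J,\rho_J$ and $\|M-J\|<1/(2\kappa_J)$, then $\Phi_M$ satisfies it with $2\kappa_J,\rho_J$. Finitely many of these open balls cover a neighborhood of $\Gamma$, which proves the first assertion. With $\rho$ now fixed, a finite cover by the balls from the definition of hemistability proves the second. ∎

The next proof uses the cut-off device from the theory of essential maps [11].

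**Proposition 2.2** *Let $(t,u)\mapsto F_t(u)$ be continuous on $[0,1]\times B(\bar u,\rho)$. Suppose that $F_t(\bar u)=\Phi(\bar u)$ and that all $F_t$ satisfy (2.1) with the same $\kappa,\rho$. Then $F_0$ is stable if and only if $F_1$ is stable.*

**Proof.** By symmetry, assume that $F_0$ is stable, and let $\varepsilon$ correspond to $\rho$ in Definition 2.1. Take any $s\in(0,\rho/2)$ so small that $\|F_t-F_0\|\le\varepsilon/2$ on $B(\bar u,2s)$ for all $t$. Let $\tau:\mathbb R^\nu\to[0,1]$ be continuous, equal to $1$ on $B(\bar u,s)$ and to $0$ outside $B(\bar u,2s)$.

Let $\omega$ be continuous and bounded in norm by $\min\{\varepsilon/2,s/\kappa\}$. Extend $F_{\tau(u)}(u)-F_0(u)$ by zero and add $\omega(u)$. The result is continuous and bounded by $\varepsilon$. Hence some $u\in B(\bar u,\rho)$ satisfies

$$F_{\tau(u)}(u)+\omega(u)+N(u)\ni0.$$

By (2.1), $\|u-\bar u\|\le s$, so $\tau(u)=1$. Since $s$ can be arbitrarily small, $F_1$ is stable. ∎

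**Remark 2.1** By Propositions 2.1 and 2.2, semistable matrices form an open set on which stability is locally constant. In a connected set of semistable matrices, therefore, either all are stable or none is. If $N$ is maximal monotone, every semistable positive semidefinite $J$ (not necessarily symmetric) is stable, because $J+tI$ is strongly regular for $t>0$.

For smooth $\Phi$, the mapping and its linearization differ by $o(\|u-\bar u\|)$, so stability passes from one to the other. For nonsmooth $\Phi$ they differ at first order. We connect them by a homotopy that moves the point of linearization. For a set $D$, let

$$\partial^D\Phi(\bar u)=\{\lim J_i\mid J_i\in\partial\Phi(v^i),\ v^i\in D\setminus\{\bar u\},\ v^i\to\bar u\}.$$

This is a compact subset of $\partial\Phi(\bar u)$, and it need not be convex.

**Theorem 2.1** *Let $D$ be a closed convex set containing all $u$ with $\sigma(u)$ small enough. Assume one of the following:*

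*(a) $\bar u\notin\operatorname{ri}D$, and all matrices in $\partial^D\Phi(\bar u)$ are semistable;*

*(b) all matrices in $\operatorname{conv}\partial^D\Phi(\bar u)$ are semistable.*

*Then each $J\in\partial^D\Phi(\bar u)$ is stable if and only if $\bar u$ is a stable solution of (1.1).*

**Proof.** Let $\bar u=0$. We may assume that $D\ne\{0\}$. Put $\Gamma=\partial^D\Phi(0)$ in case (a) and $\Gamma=\operatorname{conv}\partial^D\Phi(0)$ in case (b). Take $\kappa,\rho,\varepsilon$ from Proposition 2.1. Let $\Gamma_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\Gamma$, and let $D_\rho=(D\cap B(0,\rho))\setminus\{0\}$. After reducing $\rho$, Lemma A.1 gives a continuous matrix function $M$ on $D_\rho$ such that

$$\partial\Phi(v)\subset\Gamma_\varepsilon,\quad M(v)\in\Gamma_\varepsilon,\quad \|\Phi(v)-\Phi(0)-M(v)v\|\le\frac{\|v\|}{2\kappa}\qquad\forall\,v\in D_\rho. \tag{2.3}$$

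Fix $e\in D_\rho$. In case (a), choose it in $\operatorname{ri}D$. Then, for $v\in D_\rho$ and $t\in(0,1]$, the point $(1-t)v+te$ lies in $\operatorname{ri}D$ and is thus nonzero. So in case (a) the set $D_\rho$ is star-shaped with respect to $e$.

We claim that $\Gamma_\varepsilon$ is connected. In case (b) it is convex. In case (a), the set $\partial\Phi(D_\rho)$ is connected, being the image of a connected set under an upper semicontinuous multifunction with nonempty connected values. Its closure contains $\Gamma$ and lies in $\Gamma_\varepsilon$. Since $\Gamma_\varepsilon$ is a union of balls centered in $\Gamma$, the claim follows. By Remark 2.1, it now suffices to prove that $\Phi$ is stable if and only if $M(e)$ is.

For $v\in D_\rho$ and $t\in[0,1]$, define

$$M_t(v)=\begin{cases}M((1-t)v+te)&\text{in case (a)},\\(1-t)M(v)+tM(e)&\text{in case (b)}.\end{cases}$$

These matrices lie in $\Gamma_\varepsilon$. For $u\in B(0,\rho)$, put

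$$F_t(u)=\Phi(0)+M_t(\pi_D(u))\,\pi_D(u),$$

where the product is zero if $\pi_D(u)=0$. As $\Gamma_\varepsilon$ is bounded, $F_t(u)$ is jointly continuous.

Join $\Phi$ to $F_0$ linearly, follow $F_t$, and then join $F_1$ to $\Phi_{M(e)}$ linearly. Let $F$ be any mapping on this path. At points of $D_\rho$, it satisfies the inequality in (2.1) with constant $2\kappa$. This follows from Proposition 2.1, from (2.3), and from the equality $F_1=\Phi_{M(e)}$ on $D_\rho$.

Outside $D$ we have $\sigma\ge c$ for some $c>0$. Also $\|F(u)-\Phi(0)\|\le\ell\|u\|$, with $\ell$ independent of $F$. Hence, for $u\in B(0,\rho)\setminus D$,

$$\operatorname{dist}(0,F(u)+N(u))\ge c-(1+\ell)\|u\|.$$

The whole path therefore satisfies (2.1), with constant $2\kappa$, on one smaller ball. Proposition 2.2 completes the proof. ∎

Now let $N=N_Q$ with $Q$ polyhedral. Let $K=T_Q(\bar u)\cap\Phi(\bar u)^\perp$, where $T_Q(\bar u)$ is the tangent cone. The reduction lemma [7, Lemma 2E.4] states that, for all small $\xi$ and $w$,

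$$w\in\Phi(\bar u)+N_Q(\bar u+\xi)\iff w\in N_K(\xi). \tag{2.4}$$

The graph of $N_K$ is a closed cone. Normalizing a sequence that violates (2.1), we see that $J$ is semistable if and only if

$$J\xi+N_K(\xi)\ni0\ \Longrightarrow\ \xi=0. \tag{2.5}$$

For the rest of this section, consider (1.2) and (1.3). Let $\bar u=(\bar x,\bar y)$ be a KKT pair. Assume that $f$ and $G$ are differentiable near $\bar x$, with derivatives semismooth at $\bar x$. Put $A=G'(\bar x)$ and $Z=T_Y(\bar y)\cap G(\bar x)^\perp$, so that $K=\mathbb R^n\times Z$. The critical cone of (1.2) is

$$C=\{\xi\mid h'(\bar x)\xi=0,\ \ g_i'(\bar x)\xi=0\text{ if }\bar y_{l+i}>0,\ \ g_i'(\bar x)\xi\le0\text{ if }g_i(\bar x)=0\}.$$

By the Farkas lemma,

$$N_C(\xi)=\{A^{\mathrm T}\zeta\mid A\xi\in N_Z(\zeta)\}. \tag{2.6}$$

The multiplier $\bar y$ is unique if and only if $Z\cap\ker A^{\mathrm T}=\{0\}$. This is the strict Mangasarian–Fromovitz constraint qualification (SMFCQ).

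Let $\Psi=\nabla_xL(\cdot,\bar y)$. Its generalized Jacobians consist of symmetric matrices. The second-order sufficient condition (SOSC) of Klatte and Tammer [17] is

$$\langle H\xi,\xi\rangle>0\qquad\forall\,H\in\partial\Psi(\bar x),\ \ \forall\,\xi\in C\setminus\{0\}. \tag{2.7}$$

Call a symmetric matrix $H$ *noncritical* if $H\xi+N_C(\xi)\ni0$ implies $\xi=0$. Such matrices form an open set. By (2.5) and (2.6), the matrix

$$J(H)=\begin{pmatrix}H&A^{\mathrm T}\\-A&0\end{pmatrix}$$

is semistable if and only if SMFCQ holds and $H$ is noncritical.

**Proposition 2.3** *Let SMFCQ hold, and let $H$ be symmetric with $\langle H\xi,\xi\rangle>0$ on $C\setminus\{0\}$. Then $J(H)$ is stable.*

**Proof.** Put $H_t=(1-t)H+tI$ for $t\in[0,1]$. The inclusion $H_t\xi+N_C(\xi)\ni0$ implies $\xi\in C$ and $\langle H_t\xi,\xi\rangle=0$, hence $\xi=0$. So all $J(H_t)$ are semistable. Since $J(I)$ is positive semidefinite, Remark 2.1 applies. ∎

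The converse for SQP requires a finer statement, involving only matrices that arise away from $\bar x$. Put $\mathcal H_*=\partial^{\mathbb R^n}\Psi(\bar x)$. Omitting a null set of points in the definition of the generalized Jacobian does not change it [8], so $\partial\Psi(\bar x)=\operatorname{conv}\mathcal H_*$. Noncriticality, however, is not preserved by convex combinations. For smooth data, the following result is contained in [2].

**Proposition 2.4** *Let $n\ge2$, and let $\bar x$ be a local minimizer of (1.2) satisfying SMFCQ. If every $H\in\mathcal H_*$ is noncritical, then SOSC (2.7) holds.*

**Proof.** Let $\bar x=0$. We may assume that $C\ne\{0\}$. Put

$$S=\{\xi\in C\mid\|\xi\|=1\},\qquad \beta(H)=\min_{\xi\in S}\langle H\xi,\xi\rangle.$$

Let $\Gamma$ be a closed $\varepsilon$-neighborhood of $\mathcal H_*$, in the space of symmetric matrices, consisting of noncritical matrices. Punctured balls in $\mathbb R^n$ are connected, so $\Gamma$ is connected by the argument in the proof of Theorem 2.1.

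If $\beta(H)=0$, a minimizing $\xi\in S$ minimizes the quadratic form over all of $C$, and then $H\xi+N_C(\xi)\ni0$. Hence $\beta$ has a constant nonzero sign on $\Gamma$. If this sign is positive, (2.7) follows by taking convex combinations. Suppose, for a contradiction, that

$$\beta(H)<0\qquad\forall\,H\in\Gamma. \tag{2.8}$$

*Step 1: growth of the Lagrangian on $C$.* As $\Psi$ is Lipschitz and directionally differentiable, and $\Psi(0)=0$, we have $\Psi(x)=\Psi'(0;x)+o(\|x\|)$. Integration gives

$$L(x,\bar y)-L(0,\bar y)=q(x)+o(\|x\|^2),\qquad q(x)=\tfrac12\langle\Psi'(0;x),x\rangle. \tag{2.9}$$

As $t\downarrow0$, the functions $(L(tx,\bar y)-L(0,\bar y))/t^2$ and their gradients $\Psi(tx)/t$ converge locally uniformly. Thus $q$ is $C^1$ and $\nabla q=\Psi'(0;\cdot)$.

Turn the inequality constraints with positive multipliers into equalities. SMFCQ is the Mangasarian–Fromovitz condition for the resulting system, so the tangent cone to its solution set at $0$ is $C$. On that set, near $0$, we have $L(x,\bar y)=f(x)\ge f(0)=L(0,\bar y)$. By (2.9), $q\ge0$ on $C$.

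If $q(\xi)=0$ for some $\xi\in S$, then $\Psi'(0;\xi)+N_C(\xi)\ni0$. By semismoothness, $\Psi'(0;\xi)=H\xi$ for some $H\in\mathcal H_*$, which contradicts noncriticality. Therefore $q>0$ on $S$.

*Step 2: the case when $C$ is a subspace.* Take $\rho>0$ so small that $0$ is the only minimizer of $L(\cdot,\bar y)$ on $C\cap B(0,\rho)$, and $\partial\Psi(x)\subset\Gamma$ for $0<\|x\|\le\rho$. For small $a\in C\setminus\{0\}$, all minimizers of $L(\cdot,\bar y)-\langle a,\cdot\rangle$ on this set have norm less than $\rho$. They are nonzero, because the gradient at $0$ is $-a\notin C^\perp$.

Let $L_j$ be mollifications of $L(\cdot,\bar y)$ with radii tending to zero, and let $x^j$ minimize $L_j-\langle a,\cdot\rangle$ on the same set. Along a subsequence, $x^j\to\hat x$ with $0<\|\hat x\|<\rho$. For large $j$, the Hessian $L_j''(x^j)$ is positive semidefinite on $C$. It is an average of $\Psi'$ over points approaching $\hat x$, so these Hessians accumulate at some $H\in\partial\Psi(\hat x)\subset\Gamma$. Then $\beta(H)\ge0$, contrary to (2.8).

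*Step 3: the case when $C$ is not a subspace.* Choose $e\in S$ with $-e\notin C$. Apply Lemma A.1 to $\Psi$ with $D=\mathbb R^n$. For small $\rho$, the resulting function $M$ satisfies $M(x)\in\Gamma$ for $0<\|x\|\le\rho$ and, by Step 1,

$$\langle M(\rho\xi)\xi,\xi\rangle>0\qquad\forall\,\xi\in S. \tag{2.10}$$

No segment from $e$ to a point of $S$ contains $0$. Hence $H_t(\xi)=M(\rho((1-t)e+t\xi))$ is well defined and continuous on $[0,1]\times S$. We shall carry a direction of nonpositive curvature along these paths of matrices.

Let $\ell>0$ bound the norms of the matrices in $\Gamma$. For $H\in\Gamma$ and $z\in S$, put $d=\pi_C(z-Hz/(2\ell))-z$. Then $c\le\|d\|\le1/2$, where $c>0$ is independent of $H$ and $z$ by noncriticality and compactness. The projection inequality gives $\langle Hz,d\rangle\le-2\ell\|d\|^2$, and so

$$\langle H(z+d),z+d\rangle\le\langle Hz,z\rangle-3\ell c^2.$$

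The point $P_H(z)=(z+d)/\|z+d\|\in S$ depends continuously on $(H,z)$. Since $\|z+d\|\le3/2$,

$$\langle Hz,z\rangle\le0\ \Longrightarrow\ \langle HP_H(z),P_H(z)\rangle\le-\ell c^2. \tag{2.11}$$

Choose $0=t_0<\dots<t_k=1$ such that $\|H_{t_{j+1}}(\xi)-H_{t_j}(\xi)\|\le\ell c^2$ for all $j$ and $\xi$. The matrix $H_0=M(\rho e)$ does not depend on $\xi$, and (2.8) provides $z_0\in S$ with $\langle H_0z_0,z_0\rangle\le0$. Define

$$z_0(\xi)=z_0,\qquad z_{j+1}(\xi)=P_{H_{t_j}(\xi)}(z_j(\xi)).$$

By (2.11) and induction, $\langle H_{t_j}(\xi)z_j(\xi),z_j(\xi)\rangle\le0$ for all $j$. In view of (2.10), the continuous map $z_k:S\to S$ has no fixed point.

On the other hand, for $\|x\|\le1$ the vector $\pi_C(x)+(1-\|\pi_C(x)\|)e$ belongs to $C\setminus\{0\}$. Normalizing it defines a retraction of the unit ball onto $S$. By Brouwer's theorem, $z_k$ has a fixed point, a contradiction. ∎

## 3 Semismooth Josephy–Newton method

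We return to the general GE (1.1). Let $\emptyset\ne\Delta(u)\subset\partial\Phi(u)$ for $u$ near $\bar u$. Convergence turns out to be governed by the compact set

$$\Delta_*=\{\lim J_i\mid J_i\in\Delta(v^i),\ v^i\ne\bar u,\ \sigma(v^i)\to0\}.$$

Call $p:\mathbb R^\nu\to\mathbb R^\nu$ *flat* if it is continuously differentiable, $p(\bar u)=0$ and $p'(\bar u)=0$. The *method for $\Phi+p$* is (1.4) with $\Phi$ and $\Delta$ replaced by $\Phi+p$ and $\Delta+p'$. This replacement preserves semismoothness at $\bar u$ and leaves $\sigma$, $\Delta_*$ and all $\Phi_J$ unchanged. It also preserves the hypotheses for superlinear convergence in [14, Theorem 3.2].

We call the method *locally convergent* if for every sufficiently small $\delta>0$ there is $s>0$ with the following property. If $\sigma(u^0)\le s$, then, whatever matrices and subproblem solutions are chosen, (1.4) is solvable as long as $u^k\ne\bar u$, and the iterates either reach $\bar u$ or converge to it.

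**Theorem 3.1** *Let $\Phi$ be semismooth at a solution $\bar u$ of (1.1), with $N$ arbitrary. The following are equivalent:*

*(i) Every matrix in $\Delta_*$ is semistable and hemistable.*

*(ii) For every flat $p$, the method for $\Phi+p$ is locally convergent, with a superlinear rate.*

*(iii) For every flat $p$, the method for $\Phi+p$ is locally convergent.*

*Under (i), the rate is quadratic if $\Phi+p$ is strongly semismooth at $\bar u$.*

**Proof.** Clearly (ii) implies (iii).

*(i) implies (ii).* By the invariance noted above, we may take $p=0$. If $\Delta_*$ is empty, then $\bar u$ is the only point with small $\sigma$, and there is nothing to prove. Otherwise, take $\kappa,\rho,\varepsilon$ from Proposition 2.1 with $\Gamma=\Delta_*$. Let $\ell$ be a Lipschitz constant of $\Phi$ near $\bar u$, put $\theta=1+\kappa(1+\ell)$, and fix $\delta\in(0,\rho/2]$.

At a point $v$, with $J\in\Delta(v)$, the GE in (1.4) reads

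$$r+\Phi_J(u)+N(u)\ni0,\qquad r=\Phi(v)-\Phi(\bar u)-J(v-\bar u). \tag{3.1}$$

By the definition of $\Delta_*$ and semismoothness, there is $s\in(0,\delta/2]$ such that $0<\sigma(v)\le s$ implies

$$\|J\|\le\ell,\qquad\operatorname{dist}(J,\Delta_*)\le\varepsilon,\qquad\|r\|\le\min\{\varepsilon,\|v-\bar u\|/(2\theta)\}.$$

Then (3.1) has a solution in $B(\bar u,\rho)$. Every such solution $u$ satisfies

$$\|u-\bar u\|\le\kappa\|r\|, \tag{3.2}$$

and consequently

$$\sigma(u)\le(1+\ell)\|u-\bar u\|+\|r\|\le\theta\|r\|\le\tfrac12\|v-\bar u\|\le\tfrac12\sigma(v).$$

In particular, $\|u-v\|\le\delta$. Conversely, every solution with $\|u-v\|\le\delta$ lies in $B(\bar u,\rho)$. Induction proves local convergence, and (3.2) gives both rates.

*(iii) implies (i).* Let $\bar u=0$ and $J\in\Delta_*$, with $v^i$ and $J_i$ as in the definition of $\Delta_*$. Passing to a subsequence, assume that $\|v^{i+1}\|\le\|v^i\|/4$.

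Suppose first that $J$ is not hemistable. Then there are $\rho>0$, vectors $r^i$ and matrices $M_i$, with $\|r^i\|+\|M_i-J\|\le\|v^i\|^2$, such that

$$r^i+\Phi_{M_i}(u)+N(u)\ni0 \tag{3.3}$$

has no solution in $B(0,\rho)$. By semismoothness, $r^i+\Phi_{M_i}(v^i)-\Phi(v^i)=o(\|v^i\|)$. Lemma A.2 therefore gives a flat $p$ with

$$p(v^i)=r^i+\Phi_{M_i}(v^i)-\Phi(v^i),\qquad p'(v^i)=M_i-J_i.$$

The linearized GE for $\Phi+p$ at $v^i$, with the matrix $J_i+p'(v^i)$, is exactly (3.3). For every $\delta<\rho$, the method thus breaks down at $v^i$ for all large $i$. This contradicts (iii).

Suppose next that $J$ is not semistable. Then there are $w^i\to0$, $w^i\ne0$, and $z^i\in N(w^i)$ with $\Phi_J(w^i)+z^i=o(\|w^i\|)$. By selecting terms alternately from the two sequences, we can arrange that

$$\sigma(v^i)\le\frac{\|w^i\|}{4i},\qquad\|w^{i+1}\|\le\frac{\|v^i\|}{4}\qquad(i\ge1).$$

Choose $\tilde z^i\in N(v^i)$ with $\|\Phi(0)+\tilde z^i\|\le\sigma(v^i)$, and any $\tilde J_i\in\Delta(w^i)$. Put

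$$a^i=\Phi(v^i)+J_i(w^i-v^i)+z^i,\qquad b^i=\Phi(w^i)+\tilde J_i(v^i-w^i)+\tilde z^i.$$

Since $\sigma(v^i)=o(\|w^i\|)$ and $J_i\to J$, we have $a^i=o(\|w^i\|)$. By semismoothness, $b^i=o(\|w^i\|)$ as well. Lemma A.2, applied to the sequence $w^1,v^1,w^2,v^2,\dots$, gives a flat $p$ with

$$p(v^i)=0,\quad p'(v^i)=-\frac{a^i(w^i-v^i)^{\mathrm T}}{\|w^i-v^i\|^2},\qquad p(w^i)=-b^i,\quad p'(w^i)=0.$$

For $\Phi+p$, the point $w^i$ solves a linearized GE at $v^i$, and $v^i$ solves one at $w^i$. For every $\delta>0$ and all large $i$, the cycle $v^i,w^i,v^i,\dots$ is thus allowed by (1.4). This again contradicts (iii). ∎

**Remark 3.1** Let $\bar\Delta$ be a compact set of semistable and hemistable matrices such that $\sup_{J\in\Delta(u)}\operatorname{dist}(J,\bar\Delta)\to0$ as $u\to\bar u$. The first part of the proof, with $\Gamma=\bar\Delta$, then applies to *every* starting point near $\bar u$, whatever its residual. This contains the convergence assertions of [14, Theorem 3.2].

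For maximal monotone $N$, a starting point with small residual is in any case easy to obtain: $u^0=(I+N)^{-1}(v-\Phi(v))$ satisfies $\sigma(u^0)=O(\|v-\bar u\|)$.

Theorem 2.1 now lets us dispense with assumptions on the solvability of the subproblems.

**Corollary 3.1** *Let $\Phi$ be semismooth at a stable solution $\bar u$ of (1.1).*

*(a) If all matrices in $\partial\Phi(\bar u)$ are semistable, then (i)–(iii) of Theorem 3.1 hold for every choice of $\Delta$, with all starting points near $\bar u$ allowed.*

*(b) Let $N=N_Q$ with $Q$ polyhedral, and let $\Delta=\partial\Phi$. Then $\Delta_*=\partial^{\bar u+K}\Phi(\bar u)$, and (i)–(iii) hold if and only if every $J\in\Delta_*$ satisfies (2.5).*

**Proof.** (a) Theorem 2.1(b) with $D=\mathbb R^\nu$, together with Remark 2.1, shows that all matrices in $\partial\Phi(\bar u)$ are stable. Apply Theorem 3.1 and Remark 3.1.

(b) By (2.4), the points with small $\sigma$ are exactly the points of $\bar u+K$ near $\bar u$. This identifies $\Delta_*$. Necessity of (2.5) follows from Theorem 3.1. Conversely, let (2.5) hold on $\Delta_*$. If $K$ is a subspace, (2.5) says that $\pi_KJ$ is invertible on $K$, so $J$ is strongly regular by (2.4). Otherwise $0\notin\operatorname{ri}K$, and Theorem 2.1(a) applies with $D=\bar u+K$. In both cases every $J\in\Delta_*$ is stable. ∎

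In the next two examples, $Q=K=\mathbb R^2_+$ and $\bar u=0$. Here (2.5) holds for every matrix whose principal minors are all nonzero.

**Example 3.1** Let

$$\Phi(u)=\big(-u_1+3u_2+\max\{0,u_2-7u_1\},\ \ 3u_1-u_2+\max\{0,u_1-7u_2\}\big).$$

Then $\partial\Phi(0)$ consists of the matrices

$$J_{s,t}=\begin{pmatrix}-1-7s&3+s\\3+t&-1-7t\end{pmatrix},\qquad s,t\in[0,1].$$

For $\Delta=\partial\Phi$, the set $\Delta_*$ is given by $st=0$ and is connected. Its elements have negative diagonal entries and determinant $4(s+t)-8<0$, so they are semistable.

For $\varepsilon>0$, the mapping $u\mapsto\min\{u,J_{0,0}u-(\varepsilon,\varepsilon)\}$ has the single zero $(\varepsilon/2,\varepsilon/2)$, with Jacobian determinant $-8$. Hence $\min\{u,J_{0,0}u\}$ has local degree $-1$ at $0$. By Remark 2.1, all matrices in $\Delta_*$ are stable. For every flat $p$, the method therefore converges superlinearly from all small $u^0\ge0$.

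No element of $\partial\Phi(0)$ is a $P$-matrix, so none is strongly regular [20] or even metrically regular [6]. Moreover, $J_{1/3,1/3}\in\operatorname{conv}\Delta_*$ annihilates $(1,1)$ and is not semistable. Thus the regularity hypotheses of [1, 4, 14] and of [5, Theorem 6.4] all fail.

**Example 3.2** Corollary 3.1(b) is false for $\Delta=\partial_B\Phi$. Let $\Phi(u)=(u_2+|u_1-u_2|,\ u_2)$. On $\mathbb R^2_+$ we have $\langle\Phi(u),u\rangle\ge\|u\|^2$. The linear homotopy from $\Phi$ to the identity therefore satisfies (2.1) with $\kappa=1$, and $0$ is a stable solution. Both matrices in $\partial_B\Phi(0)$ have nonzero principal minors.

Take $p(u)=(u_2^2,0)$. At any $v$ with $v_2>v_1\ge0$, the subproblem for $\Phi+p$ forces $u_2=0$, $u_1\ge0$ and $-u_1-v_2^2\ge0$. It has no solution.

## 4 Semismooth SQP

Given $u^k=(x^k,y^k)$, semismooth SQP chooses $H_k\in\partial_x\nabla_xL(x^k,y^k)$, the generalized Jacobian of $\nabla_xL(\cdot,y^k)$ at $x^k$. It takes for $u^{k+1}$ a KKT pair of

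$$\begin{array}{ll}\text{minimize}&\langle f'(x^k),x-x^k\rangle+\frac12\langle H_k(x-x^k),x-x^k\rangle\\ \text{subject to}&h(x^k)+h'(x^k)(x-x^k)=0,\quad g(x^k)+g'(x^k)(x-x^k)\le0\end{array} \tag{4.1}$$

with $\|u^{k+1}-u^k\|\le\delta$.

We use two facts from [14, Remark 2.1 and Lemma A.3], valid when $f'$ and $G'$ are semismooth at $\bar x$. First, for $\Phi$ as in (1.3) and $u$ near $\bar u$,

$$\partial\Phi(u)=\left\{\begin{pmatrix}H&G'(x)^{\mathrm T}\\-G'(x)&0\end{pmatrix}\ \middle|\ H\in\partial_x\nabla_xL(x,y)\right\}. \tag{4.2}$$

So the algorithm is (1.4) with $\Delta=\partial\Phi$. Second, as $(x,y)\to(\bar x,\bar y)$,

$$\nabla_xL(x,y)-\nabla_xL(\bar x,y)-H(x-\bar x)=o(\|x-\bar x\|) \tag{4.3}$$

uniformly in $H\in\partial_x\nabla_xL(x,y)$.

**Theorem 4.1** *Let $f$, $h$ and $g$ be differentiable near $\bar x$, with derivatives semismooth at $\bar x$. Let $\bar u=(\bar x,\bar y)$ be a KKT pair of (1.2) satisfying SMFCQ and SOSC (2.7).*

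*Then, for every sufficiently small $\delta>0$ and every $u^0$ close enough to $\bar u$, semismooth SQP is well defined for all choices of $H_k$, and every sequence it generates converges to $\bar u$. Moreover, uniformly over all admissible steps,*

$$\|u^{k+1}-\bar u\|=o(\|x^k-\bar x\|)\qquad\text{as }u^k\to\bar u. \tag{4.4}$$

*In particular, both $\{u^k\}$ and $\{x^k\}$ converge superlinearly. If the derivatives are strongly semismooth at $\bar x$, then $\{u^k\}$ converges quadratically.*

**Proof.** The mapping $\Phi$ inherits semismoothness, and strong semismoothness, from the derivatives. By (4.2) and Proposition 2.3, all matrices in $\partial\Phi(\bar u)$ are stable. Theorem 3.1 and Remark 3.1 give all assertions except (4.4) and the primal rate.

At $v=(x,y)$, the two blocks of the vector $r$ in (3.1) are

$$\nabla_xL(x,y)-\nabla_xL(\bar x,y)-H(x-\bar x)-(G'(x)-A)^{\mathrm T}(y-\bar y)$$

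and

$$G(\bar x)-G(x)+G'(x)(x-\bar x).$$

By (4.3) and the Lipschitz continuity of $G'$, both are $o(\|x-\bar x\|)$ as $v\to\bar u$. Now (3.2) yields (4.4). ∎

For example, minimize $x_1^2-\frac12x_2^2+(\max\{0,x_2\})^2$ subject to $x_2-x_1\le0$, $-x_2-x_1\le0$ and $-x_1\le0$. At $\bar x=0$ the only multiplier is zero. The generalized Hessians are $\operatorname{diag}(2,s)$ with $|s|\le1$, and $C=\{\xi\mid|\xi_2|\le\xi_1\}$. Theorem 4.1 applies, although both LICQ and the strong second-order condition of [14, Theorem 4.1] fail.

Theorem 3.1 does not directly give a converse within the class of optimization problems, because a flat perturbation of (1.3) need not be a KKT system. In the next theorem only the objective is perturbed.

**Theorem 4.2** *Under the smoothness assumptions of Theorem 4.1, let $n\ge2$, and let $\bar x$ be a local minimizer of (1.2) with a multiplier $\bar y$. Suppose that SMFCQ or SOSC fails.*

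*Then there are a $C^2$ function $\varphi$, with $\varphi'(\bar x)=0$ and $\varphi''(\bar x)=0$, and sequences $u^i\to\bar u$, $u^i\ne\bar u$, and $u^i_+\to\bar u$, such that $u^i_+$ is a KKT pair of a semismooth SQP subproblem at $u^i$ for the objective $f+\varphi$, and*

$$\frac{\|u^i_+-\bar u\|}{\|u^i-\bar u\|}\to\infty.$$

**Proof.** If there is another multiplier $\hat y$, take $\varphi=0$ and

$$u^i=(\bar x,\bar y+i^{-2}(\hat y-\bar y)),\qquad u^i_+=(\bar x,\bar y+i^{-1}(\hat y-\bar y)).$$

Now let SMFCQ hold and SOSC fail. By Proposition 2.4, there are $H\in\mathcal H_*$ and $\xi\ne0$ with $H\xi+N_C(\xi)\ni0$. Choose $x^i\to\bar x$, $x^i\ne\bar x$, and $H_i\in\partial\Psi(x^i)$ with $H_i\to H$. Put

$$u^i=(x^i,\bar y),\qquad t_i=\|x^i-\bar x\|^{1/2},\qquad M_i=\begin{pmatrix}I&G'(x^i)^{\mathrm T}\\-G'(x^i)&0\end{pmatrix},$$

and consider the GE

$$(t_i(H-I)\xi,\,0)+\Phi(u^i)+M_i(u-u^i)+N(u)\ni0. \tag{4.5}$$

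It has the form (2.2), with $M_i\to J(I)$ and $r=(t_i(H-I)\xi,0)+O(t_i^2)$. By Propositions 2.3 and 2.1, for large $i$ it has a solution $u^i_+=(x^i_+,y^i_+)$ with $u^i_+-\bar u=O(t_i)$.

Pass to a subsequence along which $(u^i_+-\bar u)/t_i\to(\xi',\zeta)$ and $\|x^{i+1}-\bar x\|\le\|x^i-\bar x\|/4$. Apply (2.4) to (4.5), divide by $t_i$ and take the limit. This gives

$$(H-I)\xi+\xi'+A^{\mathrm T}\zeta=0,\qquad A\xi'\in N_Z(\zeta).$$

By (2.6), $\xi'=\pi_C(\xi-H\xi)=\xi$. Hence $d^i=x^i_+-x^i$ equals $t_i\xi+o(t_i)$, and

$$b^i:=d^i+t_i(H-I)\xi-H_id^i=o(t_i).$$

The symmetric matrices

$$E_i=\frac{b^i(d^i)^{\mathrm T}+d^i(b^i)^{\mathrm T}}{\|d^i\|^2}-\frac{\langle b^i,d^i\rangle}{\|d^i\|^4}\,d^i(d^i)^{\mathrm T},$$

defined for large $i$, tend to zero and satisfy $E_id^i=b^i$. Lemma A.2 gives a function $\varphi$ of the required kind with $\varphi'(x^i)=0$ and $\varphi''(x^i)=E_i$.

Since $(H_i+E_i)d^i=d^i+t_i(H-I)\xi$, inclusion (4.5) says that $u^i_+$ is a KKT pair of (4.1) at $u^i$, for the objective $f+\varphi$ and the admissible matrix $H_i+E_i$. Finally, $\|u^i_+-\bar u\|\ge t_i\|\xi\|/2$ for large $i$, while $\|u^i-\bar u\|=t_i^2$. ∎

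**Remark 4.1** Adding such a function $\varphi$ to $f$ preserves the KKT pair, SMFCQ and SOSC. Thus, at a local minimizer with $n\ge2$, the uniform estimate (4.4) holds for all these objectives if and only if SMFCQ and SOSC hold. We do not claim that $\bar x$ remains a minimizer for the objective constructed in Theorem 4.2.

## 5 Concluding Remarks

Semistability and hemistability of the matrices in $\Delta_*$ form the weakest hypothesis that is invariant under flat perturbations and guarantees local convergence of (1.4). At stable solutions, hemistability is automatic in the situations of Corollary 3.1. For SQP, the assumptions known from the smooth theory remain sufficient when the derivatives are only semismooth.

The necessity results concern classes of problems and allow any localized solution of a subproblem. They do not exclude convergence under weaker conditions for an individual problem, or for a more selective rule such as taking the solution nearest to the current iterate.

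## 6 Appendix

The first lemma adapts Cellina's construction of approximate selections [3].

**Lemma A.1** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be semismooth at $0$, let $D\subset\mathbb R^n$, and put $D_\rho=(D\cap B(0,\rho))\setminus\{0\}$. For small $\rho>0$ there is a continuous mapping $M:D_\rho\to\operatorname{conv}\partial\Psi(D_\rho)$ such that, as $u\to0$ in $D_\rho$,*

$$\operatorname{dist}(M(u),\partial^D\Psi(0))\to0,\qquad\Psi(u)-\Psi(0)-M(u)u=o(\|u\|).$$

**Proof.** Take $\rho\le1/2$ such that $\Psi$ is Lipschitz on $B(0,3\rho)$. For each $v\in D_\rho$, choose $r_v\in(0,\|v\|^2]$ such that every matrix in $\partial\Psi(B(v,2r_v))$ is within distance $\|v\|$ of $\partial\Psi(v)$.

Take a locally finite continuous partition of unity $\{\alpha_i\}$ on $D_\rho$, with $\alpha_i$ vanishing outside $B(v^i,r_{v^i})$ for some $v^i\in D_\rho$. Choose $J_i\in\partial\Psi(v^i)$ and set $M=\sum_i\alpha_iJ_i$.

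Given $u\in D_\rho$, let $v$ have the largest radius $r_v$ among the centers $v^i$ with $\alpha_i(u)>0$. All these centers lie in $B(v,2r_v)$. By convexity of $\partial\Psi(v)$, some $J\in\partial\Psi(v)$ satisfies $\|M(u)-J\|\le\|v\|$. Also $\|u-v\|\le\|v\|^2$, so $\|v\|\le2\|u\|$. The first assertion now follows from the definition of $\partial^D\Psi(0)$. The second follows from semismoothness and

$$\Psi(u)-\Psi(0)-M(u)u=\Psi(v)-\Psi(0)-Jv+O(\|u\|^2).\qquad∎$$

**Lemma A.2** *Let $v^i\in\mathbb R^n$ satisfy $0<\|v^{i+1}\|\le\|v^i\|/4$. Let $c^i=o(\|v^i\|)$ be vectors and $E_i\to0$ be matrices. There is a $C^1$ mapping $p:\mathbb R^n\to\mathbb R^n$ with*

$$p(0)=0,\quad p'(0)=0,\qquad p(v^i)=c^i,\quad p'(v^i)=E_i\quad\forall\,i.$$

*If all $E_i$ are symmetric, $p$ can be chosen as the gradient of a $C^2$ function.*

**Proof.** Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $B(0,1/2)$. The functions $\chi_i(u)=\chi((u-v^i)/\|v^i\|)$ have disjoint supports, which accumulate only at $0$. Put

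$$p(u)=\sum_i\chi_i(u)\big(c^i+E_i(u-v^i)\big).$$

In the symmetric case, take instead the gradient of

$$\varphi(u)=\sum_i\chi_i(u)\Big(\langle c^i,u-v^i\rangle+\tfrac12\langle E_i(u-v^i),u-v^i\rangle\Big),$$

noting that $\varphi(u)=o(\|u\|^2)$.

In either case, $p$ is smooth away from $0$ and has the prescribed values and derivatives at the points $v^i$. On the support of $\chi_i$, both $\|p(u)\|/\|u\|$ and $\|p'(u)\|$ are bounded by a fixed multiple of $\|c^i\|/\|v^i\|+\|E_i\|$, which tends to zero. Hence $p$ is $C^1$, with $p(0)=0$ and $p'(0)=0$. ∎
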